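# Estimation of false discovery proportion under arbitrary unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When test statistics are correlated, the false discovery proportion (FDP) of an experiment can be far from its mean. Fan and Han (2017) estimated an upper approximation of the FDP for $p$ Gaussian tests whose covariance matrix is learned from $n$ observations. Their theorem needs accurate leading eigenvalues and eigenvectors, and its error is multiplied by $p^\theta$ when there are $p^{1-\theta}$ discoveries. We show that, because of its signal term, the theorem is informative essentially only when the FDP tends to one. We then construct a resampling estimator of the realized FDP that needs no model for the covariance matrix and no bound on the signal strength. In its error bound, $p^\theta$ is replaced by one plus the ratio of signals to discoveries. The only structural condition is that no factor is concentrated on the signals. This holds for every signal set in a pervasive approximate factor model, and for almost every signal set under any correlation matrix. For sparse signals and a comparable number of discoveries, the error is $n^{-1/6}$, up to logarithms, negative powers of $p$ and the p-value threshold. The result extends to $t$-tests. A lower bound shows that the condition cannot be dropped and that the error cannot decay faster than a power of $n$.

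*Keywords:* Large-scale multiple testing, false discovery proportion, arbitrary dependence, unknown covariance matrix, conditional resampling

## 1. Introduction

Correlation among test statistics can make the number of false discoveries vary greatly between replications of an experiment. Control of the false discovery rate (Benjamini and Hochberg, 1995) then says little about the data at hand, and one would like to estimate the realized FDP. See Efron (2007) and Schwartzman and Lin (2011).

Fan, Han and Gu (2012) proposed principal factor approximation (PFA) for a known covariance matrix. Fan and Han (2017) extended it to an unknown one. On the event that the number of discoveries is at least of order $p^{1-\theta}$, their Theorem 1 gives
$$|\widehat{\rm FDP}_U(t)-{\rm FDP}_A(t)|=O_p\big(p^{\theta}(e_p+\|\mu^\star\|p^{-1/2})\big).\tag{1}$$
Here ${\rm FDP}_A$ is an asymptotic upper bound for the FDP, $\mu^\star$ is the mean of the test statistics, and $e_p$ measures the error in the leading eigenvalues and eigenvectors. In their approximate factor model, the bound on $e_p$ is at best of order $p^{-1/2}+(\log p/n)^{1/2}$.

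Later theory has largely kept the factor structure. Wang and Fan (2017) extended the analysis behind (1) to spiked models with weaker factors. Fan, Ke, Sun and Zhou (2019) treated factor-adjusted statistics with heavy-tailed data. Harada (2026) allowed non-sparse signals in factor-adjusted testing, with guarantees for known loadings and diverging signals. Without a factor model, Sun (2026) proposed a plug-in estimate of the realized FDP and assessed it numerically. We know of no convergence rate for a nondegenerate FDP under an unknown and unstructured correlation matrix.

The bound (1) has three limitations:

- (a) Controlling $e_p$ requires structure, such as an eigengap.
- (b) The factor $p^\theta$ leads to the requirement $n\gg p^{2\theta}\log p$, even in a factor model.
- (c) The signal term is small only when almost all discoveries are false, as Section 2.1 makes precise.

The current paper addresses all three. Our estimator runs a Markov chain, started at the observed statistics, that erases the signals while nearly preserving the realized number of large null statistics. Suppose that the numbers of signals and discoveries are both of order $p^{1-\theta}$. Then, for **every** correlation matrix, almost every signal set and arbitrary signal values, its error at threshold $t$ is
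$$O_p\big((\log p)^5\{n^{-1/6}+p^{-(1-\theta)/12}+p^{-\theta/3}\}+t\big).\tag{2}$$
The contribution is theoretical. The logarithmic factors are large, and the exponents in our upper and lower bounds do not match.

Section 2 examines (1) and introduces the estimator. Section 3 states the results, and Section 4 contains the proofs. We write $L=\log p$, $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $C$ for absolute constants. All parameters may depend on $p$, and inequalities are asserted for large $p$. An $O_p$ bound on an event refers to the error multiplied by the indicator of that event.

## 2. Approximation of FDP

Let $X_1,\dots,X_n$ be independent $N_p(\mu,\Sigma)$ vectors, where $\Sigma$ is an unknown, possibly singular, correlation matrix. The test statistics are $Z=\sqrt n\,\overline X\sim N_p(\mu^\star,\Sigma)$, with $\mu^\star=\sqrt n\mu$. Let $\mathcal N=\{j:\mu_j=0\}$, let $\mathcal S$ be its complement, and let $p_1=|\mathcal S|\ge1$.

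For a threshold $p^{-2}\le t<1$, put $z=\Phi^{-1}(1-t/2)$, so that $0<z\le2\sqrt L$. Define
$$R(t)=\#\{j:|Z_j|\ge z\},\qquad V(t)=\#\{j\in\mathcal N:|Z_j|\ge z\},\qquad {\rm FDP}(t)=V(t)/R(t).$$
We work on the event $\mathcal E=\{R(t)\ge q\}$, where $q\ge1$. With $q\asymp p^{1-\theta}$, this is condition (C1) of Fan and Han (2017).

### 2.1 Impact of the signal term

The numerator of ${\rm FDP}_A$ sums conditional null rejection probabilities over all coordinates, including $\mathcal S$. The extra terms have expectation $p_1t$. Thus a term $p_1t/q$ is added when (1) is used as a statement about the FDP itself.

**Proposition 1.** *For every $\mu$ and $\Sigma$, we have $E\{R(t)-V(t)\}\le p_1t+\|\mu^\star\|^2/4$. Hence, on $\mathcal E$,*
$$1-{\rm FDP}(t)=O_p\big((\|\mu^\star\|^2+p_1t)/q\big).$$

When $q\asymp p^{1-\theta}$,
$$\|\mu^\star\|^2/q\asymp p^{-\theta}\big(p^\theta\|\mu^\star\|p^{-1/2}\big)^2.\tag{3}$$
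Therefore, if the bound (1) and $p_1t/q$ both vanish, the FDP tends to one.

For contrast, take $\Sigma=I$, $t=p^{-\theta}$ with $0<\theta<1$, and $p^{1-\theta}$ signals with $\mu_j^\star=z$. The FDP tends to $2/3$, while the bound (1) diverges.

### 2.2 Tail-preserving resampling

An orthogonal transformation of the sample yields $Z$ and $n-1$ independent $N_p(0,\Sigma)$ vectors, independent of $Z$. We call these vectors *contrasts*, and use each at most once. For a tuning parameter $\lambda>0$, set
$$b=8\sqrt L,\quad \alpha=L^{-3},\quad c=(1-\alpha^2)^{1/2},\quad m=\lceil L^7\rceil,\quad k=\Big\lfloor\frac n{12m}\Big\rfloor,\quad r_0=\frac{4p}{k\lambda}.$$
Given a scale $s\ge1$, start from $Z^{(0)}=Z$ and carry out the following for $l=1,\dots,m$.

1. Take a new contrast $Y_0$. Form $M=cZ^{(l-1)}+\alpha Y_0$ and $D=\alpha Z^{(l-1)}-cY_0$, so that $Z^{(l-1)}=cM+\alpha D$.

2. With $r_j=\#\{i:|M_i|\ge|M_j|\}$, define
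$$\omega_j=\frac{I(|M_j|\le b)}{s+\min(r_j,r_0)},\qquad\Omega={\rm diag}(\omega_1,\dots,\omega_p).$$

3. Take $k$ new contrasts as the columns of $Y$, and draw $\zeta\sim N_k(0,I)$. Put
$$A=(Y^T\Omega Y+k\lambda I)^{-1/2}Y^T\Omega,\qquad w=AD+\sqrt\lambda\,\zeta.\tag{4}$$

4. Take $3k$ new contrasts as the columns of $Y'$, and draw a $k\times3k$ matrix $\Xi$ of independent standard normals. Put $G=AY'+\sqrt\lambda\,\Xi$. By a fixed measurable rule depending only on $(G,w)$, choose a unit vector $u$ with $Gu=w$. If none exists, call the step a *failure* and take $u=(1,0,\dots,0)^T$.

5. Set $Z^{(l)}=cM+\alpha Y'u$.

The output is
$$\widehat V_s=\#\{j:|Z_j^{(m)}|\ge z,\ |Z_j|\le b\}.$$
Let $\hat s$ be the smallest power of two that is at least $R(t)$, and let $\epsilon=L^3\lambda^{1/3}$. Our estimator is
$$\widehat{\rm FDP}(t)=\begin{cases}\widehat V_{\hat s}/R(t),&\text{if this ratio is below }1-\epsilon,\\ 1,&\text{otherwise.}\end{cases}$$
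We set it to zero if $R(t)=0$. It uses at most half of the contrasts and requires only standard linear algebra.

Each step replaces the small component $D$ by pure noise with the same summary $w$. The weights make this summary sensitive to any factor that drives the large statistics, even a factor that affects few coordinates. The added noise $\zeta$ hides the contribution of the signals.

Several ingredients are familiar. Step 1 is Gaussian data splitting (Rasines and Young, 2023). Step 3 is a random sketch (Halko, Martinsson and Tropp, 2011), and step 4 is related to rotation tests (Langsrud, 2005). Chains started at the data, and resampling given a noisy summary, appear in Besag and Clifford (1989) and Barber and Janson (2022), respectively.

## 3. Main Result

We first give a bound for general $(\mu,\Sigma)$, and then evaluate it for particular dependence structures.

### 3.1 Convergence rate

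The loadings of $Z$ on a standardized factor form a vector $\beta=\Sigma^{1/2}a$ with $\|a\|=1$. The following condition limits how much more strongly a factor can load on the signals than on the nulls. It involves two numbers $K,\eta\ge0$.

**Condition (S).** For every such $\beta$,
$$\frac1{p_1}\sum_{j\in\mathcal S}\beta_j^2\le\frac Kp\sum_{j\in\mathcal N}\beta_j^2+\eta .$$

The condition does not involve the signal values, and it always holds with $K=0$ and $\eta=1$. Define
$$\Delta=n^{-1/2}+p^{-1}+\frac{p_1}q\Big\{\Big(\frac Kn+\eta\Big)^{1/2}+\frac{Kp_1}p\Big\}.$$

**Theorem 1.** *Suppose that (S) holds and $L^5\Delta\le\lambda\le L^{-9}$. Then, on $\mathcal E$,*
$$|\widehat{\rm FDP}(t)-{\rm FDP}(t)|=O_p\Big(L^3\lambda^{1/3}\Big(1+\frac{p_1}q\Big)+\frac{p_1t}q\Big).\tag{5}$$
*If in addition $p_1=O(q)$, then on $\mathcal E$,*
$$|\widehat{\rm FDP}(t)-{\rm FDP}(t)|=O_p\Big(\min\Big\{L^3\lambda^{1/3},\frac{\|\mu^\star\|^2}q\Big\}+\frac{p_1t}q\Big).\tag{6}$$

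Conditions (C0) and (C2)–(C4) of Fan and Han (2017) are not needed. These concern the decay of the spectrum, the accuracy of the estimated eigenvectors and eigenvalues, and a lower bound on the residual variances.

By (3), the minimum in (6) is at most of order $p^{-\theta}$ times the *square* of the bound (1). So, under these assumptions, the exponent $1/3$ loses nothing where (1) is informative. The main gain is that (5) remains informative when the FDP stays away from one.

### 3.2 Impact of unknown marginal variances

Suppose now that the marginal variances are unknown and positive, and that $R(t)$ and $V(t)$ refer to two-sided one-sample $t$-tests. Let $\tilde\sigma_j^2$ be the mean square of the $j$th coordinates of the contrasts that Section 2.2 leaves unused. Divide the $j$th coordinates of $Z$ and of the other contrasts by $\tilde\sigma_j$, and compute $\widehat V_s$ from these rescaled data.

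**Theorem 2.** *If the correlation matrix satisfies (S) and $L^5\Delta\le\lambda\le L^{-9}$, then (5) holds on $\mathcal E$ for the $t$-tests.*

### 3.3 Dependence structures

**Proposition 2.** *Condition (S) holds in each of the following cases.*

*(a) For all $\Sigma$ and $\mathcal S$, with $K=0$ and $\eta=\|\Sigma_{\mathcal{SS}}\|/p_1\le1$.*

*(b) For all $\mathcal S$, with $K=8/\kappa$ and $\eta=6\|\Sigma_u\|/p_1$, if $\Sigma=BB^T+\Sigma_u$, where $\Sigma_u\succeq0$ and $\lambda_{\min}(B^TB)\ge\kappa p\ge2p_1$.*

*(c) For every $\Sigma$ and all but a fraction $L^{-2}$ of the sets $\mathcal S$ of a given size $p_1\le p/2$, with $K=2$ and $\eta=2Lp_1^{-1/2}$.*

Part (a) leaves every correlation involving a null unrestricted. It also shows that no structure is needed when $p_1/q$ is polynomially small. By (3), this is the case whenever the bound (1) is polynomially small and the nonzero $|\mu_j^\star|$ are at least one. Part (b) covers the approximate factor model, without distinct eigenvalues, sparsity of $\Sigma_u$, or knowledge of the number of factors.

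Substituting part (c) into Theorem 1 gives the result announced in Section 1.

**Corollary 1.** *Fix $0<\theta<1$. Let $p_1\asymp q\asymp p^{1-\theta}$ and $n\ge L^{30}$. Take $\lambda=L^5\Delta$, with $K$ and $\eta$ as in Proposition 2(c). For every correlation matrix, all but a fraction $L^{-2}$ of the signal sets, and all signal values on those sets, the error on $\mathcal E$ is of order (2).*

In particular, for polynomially small $t$, a sample size $n=p^\gamma$ with any $\gamma>0$ gives a polynomial rate in $p$, whatever the value of $\theta$.

### 3.4 Lower bound

The polynomial dependence on $\eta$ and $n$ is intrinsic.

**Theorem 3.** *Fix $0<\theta<1$ and $0<\gamma<\min(\theta,1-\theta)$. Let $t=p^{-\theta}$ and $q=p^{1-\theta}$. Let $\mathcal P$ consist of all $(\mu,\Sigma)$ with $q\le p_1\le2q$ that satisfy (S) with $K=9$ and a given $\eta$. Suppose that either*

*(i) $\eta=p^{-\gamma}$ and $n$ is arbitrary, or*

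*(ii) $\eta=0$ and $n=o(p^{\gamma/2})$.*

*Then, for large $p$, every possibly randomized estimator $\widehat F$ satisfies*
$$\sup_{\mathcal P}P\big(R(t)\ge q,\ |\widehat F-{\rm FDP}(t)|\ge p^{-\gamma}/240\big)\ge1/6 .$$

Up to logarithms, Theorem 1 has exponent $1/6$ in both $\eta$ and $1/n$. Theorem 3 shows that these exponents cannot exceed $1$ and $2$, respectively. We leave the optimal exponents open.

## 4. Appendix

### 4.1 Related lemmas

The first lemma adapts the monotonicity argument used for Gaussian maxima by Chernozhukov, Chetverikov and Kato (2015), and for order statistics by Kozbur (2021).

**Lemma 1.** *Let $\xi\sim N_p(0,\Sigma)$. For $j\in\mathcal N$, let $\rho_j$ be the rank of $|\xi_j|$ in decreasing order within $\mathcal N$, with ties broken by index. For every Borel function $\varphi\ge0$,*
$$E\sum_{j\in\mathcal N}\frac{\varphi(|\xi_j|)}{\rho_j}\le(1+L)\int_0^\infty(1+x)\varphi(x)\,dx .$$

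**Proof.** Fix $j$ and write $\xi_i=\Sigma_{ij}\xi_j+\varepsilon_i$. The vector $\varepsilon$ is symmetric and independent of $\xi_j$. Given $|\xi_j|=x$, the vector $(|\xi_i|)_i$ therefore has the law of $(|\Sigma_{ij}x+\varepsilon_i|)_i$.

Since $|\Sigma_{ij}|\le1$, each $x-|\Sigma_{ij}x+\varepsilon_i|$ is nondecreasing in $x$. Hence so is $\psi(x)=\sum_{j\in\mathcal N}E(\rho_j^{-1}\mid|\xi_j|=x)$. It follows that
$$2\psi(x)\Phi(-x)\le\int_0^\infty2\psi\phi=\sum_{i\le|\mathcal N|}i^{-1}\le1+L .$$
The expectation in the lemma equals $\int_0^\infty2\varphi\psi\phi$, and $\phi(x)\le(1+x)\Phi(-x)$ for $x\ge0$. ∎

The next proof uses the exchangeability and convexity arguments of Mourtada and Rosasco (2022). For $A$ as in (4), put
$$\Gamma=A\Sigma A^T+\lambda I,\qquad J=\Sigma A^T\Gamma^{-1},\qquad\Sigma_A=\Sigma-JA\Sigma .$$
For fixed $A$, and independent $D\sim N_p(0,\Sigma)$ and $\zeta\sim N_k(0,I)$, the law of $D$ given $AD+\sqrt\lambda\zeta=w$ is $N_p(Jw,\Sigma_A)$.

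**Lemma 2.** *Let $\Omega$ be a fixed nonnegative diagonal matrix with ${\rm tr}\,\Omega\le k\lambda$. Take expectations over $Y$.*

*(a) If $v_j=0$ whenever $\omega_j=0$, then $E\,v^T\Sigma_Av\le26\lambda\sum_{j:\omega_j>0}v_j^2/\omega_j$.*

*(b) For every $\nu\in\mathbb R^p$, we have $\|A\nu\|^2\le\nu^T\Omega\nu$ and*
$$E\|A\nu\|^2\le\sup_{\beta=\Sigma^{1/2}a,\ \|a\|=1}\frac{(\nu^T\Omega\beta)^2}{\beta^T\Omega\beta+\lambda}.$$

**Proof.** Put $\tau=k\lambda$ and $\Psi=\Omega^{1/2}\Sigma\Omega^{1/2}$, so that ${\rm tr}\,\Psi\le\tau$. Let $x_1,\dots,x_k$ be the columns of $\Omega^{1/2}Y$, and let $x=x_{k+1}$ be an independent copy. Write
$$S_i=\sum_{j\le i}x_jx_j^T,\qquad\Theta_i=(S_i+\tau I)^{-1},\qquad O=\Omega^{1/2}Y(Y^T\Omega Y+\tau I)^{-1/2}.$$
Then $A=O^T\Omega^{1/2}$ and $OO^T=I-\tau\Theta_k\preceq I$.

(a) Let $y_j=v_j/\sqrt{\omega_j}$, with $0/0=0$. The conditional variance $v^T\Sigma_Av$ is at most the mean squared error of $y^TOw$ as a predictor of $v^TD$. Thus
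$$v^T\Sigma_Av\le\tau^2y^T\Theta_k\Psi\Theta_ky+\lambda\|y\|^2 .$$
For any fixed $a$,
$$E(a^Tx)^2\|x\|^2=a^T\Psi a\,{\rm tr}\,\Psi+2a^T\Psi^2a\le3\tau\,a^T\Psi a .$$
Consequently $a^T\Psi a\le2E\{(a^Tx)^2I(\|x\|^2\le6\tau)\}$.

The Sherman–Morrison formula gives $\Theta_kx=(1+x^T\Theta_kx)\Theta_{k+1}x$, and $x^T\Theta_kx\le6$ when $\|x\|^2\le6\tau$. Taking $a=\Theta_ky$ and using exchangeability, we obtain
$$E\,y^T\Theta_k\Psi\Theta_ky\le98E(y^T\Theta_{k+1}x)^2=\frac{98}{k+1}E\,y^T\Theta_{k+1}S_{k+1}\Theta_{k+1}y\le\frac{98\|y\|^2}{4\tau(k+1)} .$$
This proves (a).

(b) With $y=\Omega^{1/2}\nu$, we have $\|A\nu\|^2=y^T(I-\tau\Theta_k)y\le\|y\|^2$. Convexity of the matrix inverse gives $E\Theta_k\succeq(k\Psi+\tau I)^{-1}$. Hence, with $F=\Omega^{1/2}\Sigma^{1/2}$,
$$E\|A\nu\|^2\le y^T\Psi(\Psi+\lambda I)^{-1}y=y^TF(F^TF+\lambda I)^{-1}F^Ty .$$
The last expression equals the stated supremum. ∎

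The third lemma is a Markov chain version of the union bound for projections of Gao (2015). See also O'Donnell and Venkateswaran (2021).

**Lemma 3.** *Let $\xi^{(0)},\dots,\xi^{(m)}$ be a Markov chain, not necessarily homogeneous. Suppose that $\xi^{(l-1)}$ and $\xi^{(l)}$ are conditionally independent and identically distributed given a $\sigma$-field $\mathcal F_l$. For bounded measurable $g$,*
$$E\{g(\xi^{(m)})-g(\xi^{(0)})\}^2\le4\sum_{l=1}^mE\,{\rm var}\{g(\xi^{(l-1)})\mid\mathcal F_l\}.$$

**Proof.** All the $\xi^{(l)}$ have the same law. On its $L^2$ space, the transition operators satisfy
$$\langle f,P_lg\rangle=E\big[E\{f(\xi^{(l-1)})\mid\mathcal F_l\}\,E\{g(\xi^{(l-1)})\mid\mathcal F_l\}\big].$$
So they are self-adjoint, with $0\preceq P_l\preceq I$. Put $\mathcal D_l(f,g)=\langle f,(I-P_l)g\rangle$. The $l$th summand in the lemma is $\mathcal D_l(g,g)$.

Let $u_0=g$ and $u_l=P_lu_{l-1}$. The left side of the lemma is $2T$, where
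$$T=\langle g,g-u_m\rangle=\sum_l\mathcal D_l(g,u_{l-1}).$$
Since $P_l^2\preceq P_l$,
$$\sum_l\mathcal D_l(u_{l-1},u_{l-1})\le\|g\|^2-\|u_m\|^2=2T-\|g-u_m\|^2\le2T .$$
The Cauchy–Schwarz inequality now gives $T^2\le2T\sum_l\mathcal D_l(g,g)$. ∎

### 4.2 Proofs

**Proof of Proposition 1.** The power function $x\mapsto\Phi(x-z)+\Phi(-x-z)$ has value $t$ and derivative zero at the origin. Its second derivative is at most $2\sup|\phi'|<1/2$. It is therefore at most $t+x^2/4$. Sum over $\mathcal S$ and apply Markov's inequality. ∎

**Proof of Theorem 1.** The assumptions imply
$$n\ge L^{28},\qquad k\ge n/(CL^7),\qquad k\lambda\ge L^{12}/C,\qquad\lambda\ge1/p .$$
The $i$th smallest of the $r_j$ is at least $i$. Hence
$${\rm tr}\,\Omega\le\log(1+p)+p/r_0\le k\lambda/2 .\tag{7}$$
In Steps 1–4 we fix a deterministic scale $s\ge q$. Put $\delta=L^{3/2}\lambda^{1/3}$ and $\nu^{(l)}=c^{2l}\mu^\star$. Note that $m\alpha^2\le2L$ and $c^{2m}\le1/p$.

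*Step 1: an ideal chain.* Modify the recursion by replacing $Y'u$ with
$$D'=Jw+(Y'-JG)u .$$
The original and modified recursions coincide unless a failure occurs. We work with the modified one.

Condition on everything generated before $(Y',\Xi)$. Then $Y'-JG$ is independent of $G$ and has independent $N_p(0,\Sigma_A)$ columns. Since $u$ is a unit vector determined by $(G,w)$, the conditional law of $D'$ is $N_p(Jw,\Sigma_A)$.

Define a probability $Q$ by changing only the conditional laws of the vectors $\zeta$. At step $l$, given the past, let $\zeta$ have law $N_k(-\alpha\lambda^{-1/2}A\nu^{(l-1)},I)$. Write
$$\xi^{(l)}=Z^{(l)}-\nu^{(l)},\qquad M^\circ=c\xi^{(l-1)}+\alpha Y_0,\qquad D^\circ=\alpha\xi^{(l-1)}-cY_0 .$$
Under $Q$, we have $w=AD^\circ+\sqrt\lambda\zeta^\circ$, where $\zeta^\circ$ is standard normal and independent of the past. Moreover,
$$\xi^{(l-1)}=cM^\circ+\alpha D^\circ,\qquad\xi^{(l)}=cM^\circ+\alpha D' .$$

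Suppose that $\xi^{(l-1)}\sim N_p(0,\Sigma)$, as is true for $l=1$. Then $M^\circ$ and $D^\circ$ are independent $N_p(0,\Sigma)$ vectors, and $A$ is a function of $(M^\circ,Y)$. Given $\mathcal F_l=\sigma(M^\circ,Y,w)$, the vectors $D^\circ$ and $D'$ are therefore independent with the same law $N_p(Jw,\Sigma_A)$. By induction, under $Q$ the Markov chain $(\xi^{(l)})$ has $N_p(0,\Sigma)$ marginals and satisfies the assumption of Lemma 3.

Given $A$, the vector $w$ and the columns of $G$ are independent $N_k(0,\Gamma)$ under $Q$. The shortest solution of $Gu=w$ has squared norm $w^T(GG^T)^{-1}w$. By Hotelling's theorem, this is distributed as a ratio $\chi^2_k/\chi^2_{2k+1}$ of independent variables. If it is at most one, adding a vector in the kernel of $G$ gives a unit solution. The probability of failure at a given step is thus at most
$$E\exp\{(\chi_k^2-\chi^2_{2k+1})/6\}\le(32/27)^{-k/2}.$$
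So the $Q$-probability of any failure is at most $1/p$.

*Step 2: $Q$ is close to $P$.* Let $\mathcal G_l$ be the event that all coordinates of $M^\circ$ and $D^\circ$ at step $l$ are at most $b/2$ in absolute value. Then $Q(\mathcal G_l^c)\le2p^{-7}$. Write $\nu=\nu^{(l-1)}$. Since $M=c\nu+M^\circ$, on $\mathcal G_l$ we have
$$\omega_j\ge(s+r_0)^{-1}\quad(j\in\mathcal N),\qquad\omega_j|\nu_j|\le2b/s\quad(j\in\mathcal S).\tag{8}$$
Lemma 2(b), the Cauchy–Schwarz inequality and (S) give, on $\mathcal G_l$,
$$E_Q(\|A\nu\|^2\mid M^\circ,D^\circ)\le\frac{4b^2p_1}{s^2}\sup_\beta\frac{\sum_{\mathcal S}\beta_j^2}{(s+r_0)^{-1}\sum_{\mathcal N}\beta_j^2+\lambda}\le\frac{4b^2p_1^2}{s^2}\Big\{\frac{K(s+r_0)}p+\frac\eta\lambda\Big\}.$$
We always have $\|A\nu\|^2\le\nu^T\Omega\nu\le Cp(b+\max_j|M_j^\circ|)^2$. By the Cauchy–Schwarz inequality, $\mathcal G_l^c$ therefore contributes at most $CLp^{-5/2}$ to $E_Q\|A\nu\|^2$.

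The chain rule for the Kullback–Leibler divergence yields
$${\rm KL}(Q\|P)=\frac{\alpha^2}{2\lambda}\sum_lE_Q\|A\nu\|^2\le CL^2\frac{p_1^2}{s^2}\Big(\frac{Ks}{p\lambda}+\frac{K/k+\eta}{\lambda^2}\Big)+\frac1p .$$
Since $s\ge q$, the first term on the right is at most
$$C\frac qs\Big(\frac{L^2\Delta}\lambda+\frac{L^9\Delta^2}{\lambda^2}\Big)\le\frac{Cq}{sL}.$$
By Pinsker's inequality,
$${\rm TV}(P,Q)\le C\{q/(sL)\}^{1/2}+p^{-1/2}.\tag{9}$$

*Step 3: the ideal chain nearly preserves smoothed null counts.* Let $h_0=\alpha b=8L^{-5/2}$ and $h_1=\lambda^{1/3}$, so that $h_1\le h_0/2$. With $\ell(x)=(1+e^{-x})^{-1}$, define, for $i=0,1$,
$$f_i(x)=\ell\{(x-z)/h_i\}+\ell\{(-x-z)/h_i\},\qquad d(x)=\big||x|-z\big| .$$
Each $f_i$ is even, nondecreasing in $|x|$, at most one, and at least $1/2$ when $|x|\ge z$. Direct calculation also gives
$$h_i|f_i'|\le\min(f_i,\,2e^{-d/h_i}),\qquad|f_i(x)-I(|x|\ge z)|\le2e^{-d(x)/h_i},\qquad e^{-d/h_i}\le2f_i .\tag{10}$$
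In particular, $f_1\le4f_0$. For $x\in\mathbb R^p$, put
$$F_i(x)=\sum_{j\in\mathcal N}f_i(x_j),\qquad H=s+p_1+F_0,\qquad U(x)=\frac1{H(x)}\sum_{j\in\mathcal N}e^{-d(x_j)/h_1}.$$
We will track the two smooth functions $g_0=\log H$ and $g_1=F_1/H\le4$.

Let $\xi\sim N_p(0,\Sigma)$. Monotonicity gives $f_0(\xi_j)\le H(\xi)/\rho_j$, and (10) gives $e^{-d/h_1}\le2f_0\,e^{-d/(2h_1)}$. Lemma 1 then shows that
$$EU(\xi)\le CL(1+z)h_1\le C\delta .\tag{11}$$

Now take $\xi=\xi^{(l-1)}$. On $\mathcal G_l$, every null $j$ satisfies $|M_j-\xi_j|\le h_0$. The function $\log f_0$ is $h_0^{-1}$-Lipschitz. So every null $i$ with $|M_i|\ge|M_j|$ has $f_0(\xi_i)\ge e^{-2}f_0(\xi_j)$. At most $p_1$ other coordinates contribute to $r_j$. Hence, on $\mathcal G_l$,
$$f_0(\xi_j)/\omega_j\le f_0(\xi_j)(s+r_j)\le e^2H(\xi)\qquad(j\in\mathcal N).\tag{12}$$

For $g\in\{g_0,g_1\}$, the gradient vanishes on $\mathcal S$. For null $j$,
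$$|\partial_jg(\xi)|\le\frac{4f_0(\xi_j)}{h_0H(\xi)}+\frac{2e^{-d(\xi_j)/h_1}}{h_1H(\xi)}.$$
Using (12) and $e^{-d/h_1}\le2f_0$, we obtain on $\mathcal G_l$ that
$$\sum_{j\in\mathcal N}\{\partial_jg(\xi)\}^2/\omega_j\le C\{h_0^{-2}+h_1^{-2}U(\xi)\}.$$
Off $\mathcal G_l$, we use $\nabla g^T\Sigma_A\nabla g\le\nabla g^T\Sigma\nabla g\le(\sum_j|\partial_jg|)^2\le Ch_1^{-2}$.

Given $\mathcal F_l$, the vector $\xi$ is Gaussian with covariance $\alpha^2\Sigma_A$. Apply the Gaussian Poincaré inequality conditionally on $\mathcal F_l$. Then apply Lemma 2(a) conditionally on $(M^\circ,D^\circ)$, which determine $\xi$ and $\Omega$ and are independent of $Y$. Together with (11), this gives
$$E_Q{\rm var}\{g(\xi)\mid\mathcal F_l\}\le\alpha^2E_Q\nabla g(\xi)^T\Sigma_A\nabla g(\xi)\le C\alpha^2\lambda\big(L^5+L^{3/2}\lambda^{-1/3}\big).$$
By Lemma 3 and $\lambda\le L^{-9}$,
$$E_Q\{g(\xi^{(m)})-g(\xi^{(0)})\}^2\le C(L^6\lambda+L^{5/2}\lambda^{2/3})\le C\delta^2 .\tag{13}$$

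*Step 4: the error at a fixed scale.* Let $v(x)=\#\{j\in\mathcal N:|x_j|\ge z\}$ and $\bar v=v/H$. Then $V(t)=v(\xi^{(0)})$, $\bar v\le2$ and $|\bar v-g_1|\le2U$. By (11) and (13), the variable
$$W=|\bar v(\xi^{(m)})-\bar v(\xi^{(0)})|+|g_0(\xi^{(m)})-g_0(\xi^{(0)})|$$
has $Q$-expectation at most $C\delta$. If $0<a\le1$ and $W\le a/5$, then
$$|v(\xi^{(m)})-V(t)|\le\{W+2(e^W-1)\}H(\xi^{(0)})\le aH(\xi^{(0)}).$$

With probability at least $1-p^{-7}$, all $|\xi_j^{(0)}|$ are at most $b/2$. On this event every null has $|Z_j|\le b$. Also, every signal with $|Z_j|\le b$ has $|\nu_j^{(m)}|\le2b/p$. Therefore
$$0\le\widehat V_s-v(\xi^{(m)})\le\#\{j\in\mathcal S:|\xi_j^{(m)}|\ge z-2b/p\}.\tag{14}$$
The last count has $Q$-expectation at most $Cp_1t$, because $\Phi(y-z)\le\Phi(-z)e^{(1+z)y}$ for $y\ge0$.

Combine Markov's inequality, the failure bound and (9). For the original procedure, all $0<a\le1$ and all $a'>0$, we obtain
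$$P\big\{|\widehat V_s-V(t)|>aH(\xi^{(0)})+a'\big\}\le C\Big\{\frac\delta a+\frac{p_1t}{a'}+\Big(\frac q{sL}\Big)^{1/2}+p^{-1/2}\Big\}.\tag{15}$$

*Step 5: the data-driven scale and the rounding.* Let $V^+=\#\{j\in\mathcal N:|\xi_j^{(0)}|\ge z-h_0L\}$. By (10), $F_0(\xi^{(0)})\le V^++2$. Lemma 1, applied to the indicator of $[z-h_0L,z)$, gives
$$E\log\frac{1+V^+}{1+V(t)}\le E\sum_{i=V(t)+1}^{V^+}\frac1i\le(1+L)(1+z)h_0L\le C .$$
Consequently,
$$F_0(\xi^{(0)})=O_p\{1+v(\xi^{(0)})\}.\tag{16}$$

Fix $x\ge1$. Apply (15) to each power of two $s\in[q,2p]$, with $a=xL\delta$ and $a'=xp_1ts/q$. This is allowed for large $p$, because $L\delta\le L^{-1/2}$. There are at most $3L$ such scales, and the terms involving $q/s$ sum geometrically. The total exceptional probability is therefore at most $C/x+CL^{-1/2}$.

On $\mathcal E$, the scale $\hat s$ is one of these and $\hat s\le2R(t)$. Put $\widetilde F=\widehat V_{\hat s}/R(t)$ and $\mathcal R=|\widetilde F-{\rm FDP}(t)|$. Using (16) and $L\delta=L^{-1/2}\epsilon$, we find that
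$$\mathcal R=O_p\big(L^{-1/2}\epsilon(1+p_1/q)+p_1t/q\big).$$
Rounding increases the error by at most $\epsilon$. This proves (5).

Finally, suppose that $p_1=O(q)$. Then $\mathcal R\le\epsilon/2+O_p(p_1t/q)$. If rounding occurs, the error is $1-{\rm FDP}(t)$. Otherwise the error is $\mathcal R$, and $\epsilon<1-\widetilde F\le1-{\rm FDP}(t)+\mathcal R$. This gives $\mathcal R\le1-{\rm FDP}(t)+O_p(p_1t/q)$. In either case, Proposition 1 and (5) yield (6). ∎

**Proof of Theorem 2.** By scale invariance, we may take the true variances to be one. Let $\hat\sigma_j^2$ be the usual sample variances, and put $\tau_j=1/\tilde\sigma_j$. Chi-squared tail bounds show that, with probability tending to one, all $\tau_j$ and $\hat\sigma_j$ are within $C\sqrt{L/n}$ of one. Condition on such values of the $\tau_j$, which are independent of $Z$ and of the contrasts used in the chain.

In the original coordinates, the recursion is that of Section 2.2 with weights
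$$\omega_j=\tau_j^2I(\tau_j|M_j|\le b)/\{s+\min(r_j,r_0)\},$$
where $r_j$ now ranks the values $\tau_j|M_j|$. By the calculation in (7), ${\rm tr}\,\Omega\le k\lambda$. The bounds (8) hold up to constants. So does (12), because $|\tau_jM_j-\xi_j|\le2h_0$ for nulls on $\mathcal G_l$. Steps 1–3 therefore hold with different constants.

The final count uses the thresholds $z/\tau_j$. The $t$-tests compare $|Z_j|$ with $\hat\sigma_jz_n$, where $z_n$ is the upper $t/2$ quantile of the $t_{n-1}$ distribution. Fujikoshi and Mukaihata (1993) give
$$z\le z_n\le\big[(n-1)\{e^{z^2/(n-3/2)}-1\}\big]^{1/2},$$
so $z_n-z\le CL^{3/2}/n$. All these thresholds thus lie within $CL/\sqrt n\le h_1$ of $z$.

Moving the thresholds by at most $h_1$ changes a null count at $x$ by at most $3H(x)U(x)$. By (11), this adds only $C\delta/a$ to (15). The threshold in (14) is lowered by at most $CL/\sqrt n$, which leaves its expectation at most $Cp_1t$. So (15) holds for the $t$-tests, outside one event of vanishing probability that does not depend on $s$.

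The same comparison, with $s=1$ in the definitions of $H$ and $U$, gives
$$v(\xi^{(0)})\le V(t)+o_p(1)\{1+p_1+F_0(\xi^{(0)})\}.$$
With (16), this yields $F_0(\xi^{(0)})=O_p\{1+p_1+V(t)\}$. Step 5 now gives (5). ∎

**Proof of Proposition 2.** (a) The supremum of $\|\beta_{\mathcal S}\|^2$ is $\|\Sigma_{\mathcal{SS}}\|$, which is at most $p_1$.

(b) We can write $\beta=Ba_1+\Sigma_u^{1/2}a_2$ with $\|a_1\|^2+\|a_2\|^2\le1$. The rows of $B$ have norm at most one. Thus $B_{\mathcal S}^TB_{\mathcal S}\preceq p_1I$ and $B_{\mathcal N}^TB_{\mathcal N}\succeq(\kappa p/2)I$. It follows that
$$\frac{\|\beta_{\mathcal S}\|^2}{p_1}\le2\|a_1\|^2+\frac{2\|\Sigma_u\|}{p_1},\qquad\|a_1\|^2\le\frac{2\|B_{\mathcal N}a_1\|^2}{\kappa p}\le\frac{4(\|\beta_{\mathcal N}\|^2+\|\Sigma_u\|)}{\kappa p}.$$
Combine these with $\kappa p\ge2p_1$.

(c) Let $u_j$ be the columns of $\Sigma^{1/2}$, which are unit vectors. Put $T_{\mathcal S}=p_1^{-1}\sum_{j\in\mathcal S}u_ju_j^T$. For a uniformly drawn $\mathcal S$, the variance formula for sampling without replacement gives $E\|T_{\mathcal S}-\Sigma/p\|_F^2\le1/p_1$. So $\|T_{\mathcal S}-\Sigma/p\|\le Lp_1^{-1/2}$ with probability at least $1-L^{-2}$. The claim follows from the identity
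$$(1-p_1/p)T_{\mathcal S}=p^{-1}\sum_{j\in\mathcal N}u_ju_j^T+(T_{\mathcal S}-\Sigma/p).\qquad∎$$

**Proof of Theorem 3.** Put $d_1=\lfloor p^\gamma\rfloor$, $r=\lfloor qp^{-\gamma}\rfloor$ and $d_2=\lfloor p/(4r)\rfloor$. Divide the coordinates into:

- $d_1$ large groups, each with $\lfloor p/(2d_1)\rfloor$ nulls and $\lceil q/d_1\rceil$ signals having $\mu_j^\star=p$;
- $d_2$ small groups, each with $r$ nulls;
- singleton groups, one for each remaining coordinate, all null.

Coordinates in a group share one standard normal noise variable, and the groups are independent. Call the law of the sample $P_0$.

Under $P_1$, a uniformly chosen small group has $\mu_j^\star=z$. Under $P_2$, the noise of this chosen group is in addition replaced by $a^Tg$. Here $g\in\mathbb R^{d_1}$ collects the noise variables of the large groups, and $a$ is drawn once, uniformly from the unit sphere. We use the mixture $P_1$ in case (i) and $P_2$ in case (ii).

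All these configurations have $q\le p_1\le2q$. To check (S), let $\beta_g\in\mathbb R^{d_1}$ be the loadings of the large groups and $\beta_*$ that of the chosen group. Then
$$p^{-1}\|\beta_{\mathcal N}\|^2\ge\|\beta_g\|^2/(3d_1),\qquad p_1^{-1}\|\beta_{\mathcal S}\|^2\le2\|\beta_g\|^2/d_1+p^{-\gamma}\beta_*^2 .$$
The last term is absent under $P_0$. It is at most $p^{-\gamma}$ under $P_1$, and at most $\|\beta_g\|^2/d_1$ under $P_2$. So the configurations belong to $\mathcal P$.

The likelihood ratio of $P_1$ to $P_0$ is $d_2^{-1}\sum_i\exp(zW_i-z^2/2)$, where the $W_i$ are the test statistics of the small groups. Truncate each summand at $W_i\le z+x$, with $x=L^{1/4}$. The removed part has mean $\Phi(-x)$. The remaining part has second moment at most $e^{z^2/2+zx}\le p^\theta e^{zx}$. Since $d_2\ge p^{\theta+\gamma}/5$,
$$2\,{\rm TV}(P_0,P_1)\le2\Phi(-x)+(5p^{-\gamma}e^{zx})^{1/2}\to0 .$$

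In case (ii), let $G$ be the $n\times d_1$ matrix of large-group noises. Given $G$, the vector $Ga$ is distributed as $(GG^T/d_1)^{1/2}$ times the first $n$ coordinates of $\sqrt{d_1}\,a$. By Diaconis and Freedman (1987), the law of those coordinates is within total variation distance $2(n+3)/(d_1-n-3)$ of $N_n(0,I)$.

Moreover, $E\|GG^T/d_1-I\|_F^2=n(n+1)/d_1\to0$. When $\|S-I\|\le1/2$, we have ${\rm KL}\{N_n(0,S)\|N_n(0,I)\}\le\|S-I\|_F^2$. Hence ${\rm TV}(P_1,P_2)\to0$.

Let $S_0$ be the number of rejected signals in the large groups, which is observable. Consider the event
$$\mathcal A=\{R(t)(1-\widehat F)-S_0\ge r/2\}.$$
Under $P_0$, the error is at least $r/\{2R(t)\}$ on $\mathcal A$. Under the relevant mixture, the same holds on $\mathcal A^c$ whenever the chosen group is rejected. That rejection has probability at least $1/2$. By the total variation bounds, the two error probabilities sum to at least $1/2-o(1)$. So one configuration has error at least $r/\{2R(t)\}$ with probability at least $1/4-o(1)$.

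In every configuration, $R(t)\ge q$ with probability tending to one. Also $ER(t)\le3q$, so $P\{R(t)>60q\}\le1/20$. Since $r\ge qp^{-\gamma}/2$, the result follows. ∎
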